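# LOWER BOUNDS FOR SECOND-ORDER AND TENSOR METHODS ON CONVEX FUNCTIONALS WITH SUMMABLE JUMPS OF THE HIGHEST DERIVATIVE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A convergence estimate usually rests on an inequality that compares the objective with a polynomial model. Stonyakin [1] obtained such an inequality for functionals whose gradient is $L$-Lipschitz on each segment, apart from jumps of total size at most $\delta$. For a suitable subgradient,
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\delta\|y-x\|+\tfrac L2\|y-x\|^2. \tag{1}$$
The same condition can be imposed on the derivative of order $p\ge2$. For $p=2$ it holds for quadratic penalties of linear constraints and for the squared hinge loss. For a convex functional with a minimizer of norm at most $R$, the analogue of (1) leads to an error of order
$$e(N)=\frac{\delta R^p}{N^{(3p-2)/2}}+\frac{LR^{p+1}}{N^{(3p+1)/2}} \tag{2}$$
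after $N$ oracle calls (Theorem 1). However, inequalities like (1) use only a bound on the difference of the derivatives at two points. Summability of the jumps is much stronger, and we ask whether any method can profit from it.

The second term of (2) is known to be optimal [3, 4]. The exponent of the first term occurs in lower bounds for Hölder classes with exponent zero [8]. For $p=2$ it also occurs for inexact Hessians [9, 10]. Those settings bound an oscillation or an oracle error, and the first-order classes of [11] also bound oscillations. None of them restricts a sum of jumps.

The usual hard functionals are chains [3, 4] or smoothed maxima [2, 5–7] of about $N$ terms, and one line can meet the transitions of all these terms. For example, the chain $\sum_j(|x_j-x_{j+1}|-1)_+^2-x_1$ has Hessian jumps of total size of order $N$. After normalization it gives only the lower bound $\delta R^2/N^3$.

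Our main result (Theorem 2) is that **summability of the jumps improves (2) by at most a power of $\ln N$**, for every $p\ge2$.

- For $p=2$ we construct a convex piecewise quadratic functional that forces an error of order $\delta R^2/(N^2\ln^3N)$.
- For $p\ge3$ we need $L>0$, but $L$ may be arbitrarily small.

These bounds hold for all deterministic methods in dimension of order $N$. They also hold, in dimension of order $N^3\ln N$, for randomized methods whose points lie in a ball of radius $O(R)$.

A second example (Theorem 3) concerns the wider class in which the variation $\delta$ may also accumulate continuously. On that class, for even $p$ and unrestricted dimension, (2) is the optimal deterministic rate up to a constant. The order $p=1$ is not treated here.

Throughout, $\delta,R>0$ and $L\ge0$. Vectors carry the Euclidean norm and multilinear forms the operator norm. We write $z_+=\max\{z,0\}$. The letters $c,C$ denote positive constants depending only on $p$.

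## 2. On functionals whose derivative of order $p$ has summable jumps

We first carry the definition of [1] over to higher derivatives. Put $y_\tau=(1-\tau)x+\tau y$. A *step map* is a map that is constant on each of finitely many intervals, some of which may be points.

**Definition 1.** Let $f\in C^{p-1}(\mathbb R^d)$ be convex, $p\ge2$. Let $H$ be an everywhere defined field of symmetric $p$-linear forms such that
$$D^{p-1}f(y)-D^{p-1}f(x)=\int_0^1H(y_\tau)[y-x]\,d\tau\qquad\forall x,y. \tag{3}$$

(i) We write $f\in C^{p,1}_{L,\delta}$ if, for all $x,y$, the map $\tau\mapsto H(y_\tau)$ on $[0,1]$ is the sum of an $L\|y-x\|$-Lipschitz map and a step map of total variation at most $\delta$.

(ii) We write $f\in V^p_{L,\delta}$ if this map always has total variation at most $L\|y-x\|+\delta$.

Clearly $C^{p,1}_{L,\delta}\subset V^p_{L,\delta}$. The field $H$ stands for $D^pf$, including on segments that lie inside a surface of discontinuity.

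**Example 1.** Let $f_0$ be convex with an $L$-Lipschitz Hessian. Then $f_0(x)+\frac12\sum_m(\langle a_m,x\rangle-b_m)_+^2$ belongs to $C^{2,1}_{L,\delta}$ with $\delta=\sum_m\|a_m\|^2$.

We assume that $f$ has a minimizer $x_*$ with $\|x_*\|\le R$, and put $f^*=f(x_*)$. An oracle call at $x$ returns $f(x),\dots,D^{p-1}f(x),H(x)$. A method knows $p,L,\delta,R$, makes calls at $x^1,\dots,x^N$, and returns $x^{N+1}$. Only oracle calls are counted.

Let $P_y$ be the Taylor polynomial of degree $p$ formed from the answer at $y$. On $V^p_{L,\delta}$ we have $\|H(y)-H(x)\|\le\delta+L\|y-x\|$. Taylor's integral formula therefore gives the analogue of (1):
$$\begin{aligned}
|f(y+h)-P_y(h)|&\le\frac{\delta\|h\|^p}{p!}+\frac{L\|h\|^{p+1}}{(p+1)!},\\
\|\nabla f(y+h)-\nabla P_y(h)\|&\le\delta\|h\|^{p-1}+L\|h\|^p.
\end{aligned} \tag{4}$$

The following upper bound is an application of Monteiro–Svaiter acceleration [12] with the damping of [13]. We include the proof so that the comparison with our lower bounds is self-contained.

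**Theorem 1.** *There is a deterministic method with $f(x^{N+1})-f^*\le Ce(N)$ for every $f\in V^p_{L,\delta}$ with $\|x_*\|\le R$, in every dimension.*

*Proof.* Put $m(r)=2(\delta r^{p-2}+Lr^{p-1})$ and, for $\rho>0$,
$$\Omega(h)=\int_0^{\|h\|}r\,m(\max\{r,\rho\})\,dr .$$
By (4), $|f(y+h)-P_y(h)|\le\Omega(h)/2$. So $P_y+\Omega$ has a minimizer $h$, which we call the step from $y$. Let $\mu=m(\max\{\|h\|,\rho\})$ and $g=\nabla f(y+h)$. Stationarity and (4) give $\|g+\mu h\|\le\mu\|h\|/2$, that is,
$$\langle g,h\rangle+\frac{\|g\|^2}{2\mu}\le-\frac38\mu\|h\|^2. \tag{5}$$
Comparison with $h=x_*$ shows that the step from $0$ with $\rho=R$ has error at most $2e(1)$.

Suppose that $f(x)-f^*\le2e(K)$ for some real $K\ge1$. Set $\rho=RK^{-3/2}$, $\lambda=m(\rho)$ and $A_0=K^2/\lambda$, so that $2e(K)=R^2/A_0$. Start from $A=A_0$, $v=0$, and repeat:

1. Find $a>0$ with $\lambda a^2=A+a$, and make the step from $y=(Ax+av)/(A+a)$.
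2. With $\beta=\lambda/\mu\le1$, replace $A$ by $A+\beta a$ and $v$ by $v-\beta ag$.
3. Replace $x$ by the better of $x$ and $y+h$.

Let $\Psi=A(f(x)-f^*)+\frac12\|v-x_*\|^2$. Initially $\Psi\le\frac32R^2$. Since $A+\beta a=(1-\beta)A+\beta(A+a)$, convexity and (5) bound the increment of $\Psi$ by
$$\beta(A+a)\Big(\langle g,h\rangle+\frac{\|g\|^2}{2\mu}\Big)\le-\frac38K^2\|h\|^2 .$$
Thus at most $4K$ steps have $\|h\|>\rho$. Every other step has $\beta=1$ and increases $A$ by at least $A_0/K$. After at most $6K+1$ steps we have $A\ge3A_0$, and hence $f(x)-f^*\le e(K)$.

Now restart with $K'=2^{2/(3p+1)}K$, for which $e(K)\le2e(K')$. Each step takes two calls, and the bounds on the lengths of the stages grow geometrically. The theorem follows. ∎

**Remark 1.** If $L=0$, then (4) remains true with $H(0)$ in place of $H(y)$. In that case one evaluation of $H$ suffices.

Both examples below use a standard fact about semialgebraic functions [17, Ch. 3].

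**(S)** Let $g(x,\epsilon)$ be semialgebraic and continuous in $x$. There is a number $m$ such that, for every $\epsilon$, every line splits into at most $m$ intervals on which $g(\cdot,\epsilon)$ is monotone. In particular, if $g$ is bounded, its variation on lines is uniformly bounded.

## 3. Main example: a maximum smoothed on many scales

We start from the functional $\max_k(x_k-4k)$ of Nemirovsky and Yudin [2]. Each term is replaced by several copies with different slopes and smoothing widths. Away from $x_k=0$, the wide copies displace the narrow ones. A line that meets many narrow copies will then force a certain slope to grow geometrically.

Let $n=2^S$ with $S\ge3$, and let $\theta_s=(S+s)/(4S)$ for $0\le s\le S$. For each *index* $k=1,\dots,n$, take the following affine *pieces* on $\mathbb R^n$:

- $(1+\theta_s)x_k-4k$ and $(1-\theta_s)x_k-4k$, of *width* $2^s$, for $s=0,\dots,S$;
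- $-x_k-12n$, of width $n$.

Denote the pieces by $\ell_\alpha$, their widths by $w_\alpha$ and their gradients by $a_\alpha$. Note that $\|a_\alpha\|\le3/2$. For an integer $q\ge2$ put
$$F(x)=\min_{t\in\mathbb R}\Big\{t+\sum_\alpha\phi_\alpha(\ell_\alpha(x)-t)\Big\},\qquad\phi_\alpha(z)=\frac{w_\alpha}q\Big(\frac{z_+}{w_\alpha}\Big)^q .$$
The minimum is attained at the unique root $t=t(x)$ of
$$\sum_\alpha\big((\ell_\alpha(x)-t)_+/w_\alpha\big)^{q-1}=1. \tag{6}$$
Write $z_\alpha=\ell_\alpha-t$, and call a piece *active* at $x$ if $z_\alpha(x)>0$. The functional $F$ is convex and continuously differentiable, with $\nabla F=\sum_\alpha\phi_\alpha'(z_\alpha)a_\alpha$.

The epigraph of $t$ is the set where the left side of (6) is at most $1$. Hence **$t$ is convex and every $z_\alpha$ is concave**. Moreover,
$$\max_\alpha(\ell_\alpha-w_\alpha)\le t\le F\le\max_\alpha\ell_\alpha. \tag{7}$$
In particular,
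$$t(x)\ge x_k-4k-1,\qquad\|x\|_\infty\le t(x)+13n,\qquad F(-8n,\dots,-8n)\le-4n. \tag{8}$$

Let $O_k=\{x:|x_j|<1\text{ for all }j\ge k\}$. On $O_k$ we have $t>-4k-2$, while all pieces of index greater than $k$ are below $-4k-2$. So deleting these pieces changes neither $t$ nor $F$ on $O_k$.

**Lemma 1.** *For every line, the sum of $1/w_\alpha$ over the pieces that are active somewhere on it is at most $CS^3$.*

*Proof.* The $3n$ pieces of width $n$ contribute at most $3$. Fix $s<S$ and put $W=8S2^s\le4Sn$. If a piece of index $k$ and width $2^s$ is active at $x$, then (7) gives
$$x_k+\theta_s|x_k|-4k>t(x)\ge x_k+\theta_{s+1}|x_k|-4k-2^{s+1}.$$
Together with (8), this yields
$$|x_k|\le W,\qquad|t(x)+4k|\le2W,\qquad\|x\|_\infty\le21Sn. \tag{9}$$

The function $t$ is convex and coercive, so the line splits into two rays on which it is monotone. Parametrize either ray as $x(\tau)=x(0)+\tau v$, with $\|v\|_\infty=1$ and $t$ nondecreasing.

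Suppose that pieces of width $2^s$ and indices $k_1>\dots>k_m$ are active on this ray at times $\tau_1,\dots,\tau_m$, and that
$$\Delta_i:=4(k_i-k_{i+1})\ge20W\quad\text{for all }i<m.$$
By (9), $\tau_1<\dots<\tau_m$ and $\tau_m-\tau_1\le42Sn$. Put $\sigma_i=\Delta_i/(\tau_{i+1}-\tau_i)$.

Let $1<i<m$ and $k=k_i$. Apply (7) to the two pieces of index $k$ and width $1$. With (9) we obtain
$$\tfrac34x_k(\tau_{i-1})\le-\Delta_{i-1}+3W,\qquad\tfrac54x_k(\tau_{i+1})\le\Delta_i+3W .$$
Since $|x_k(\tau_i)|\le W$, it follows that
$$\begin{aligned}
v_k(\tau_i-\tau_{i-1})&\ge\tfrac43\Delta_{i-1}-5W\ge\tfrac{13}{12}\Delta_{i-1},\\
v_k(\tau_{i+1}-\tau_i)&\le\tfrac45\Delta_i+4W\le\Delta_i .
\end{aligned}$$
Thus $\frac{13}{12}\sigma_{i-1}\le v_{k_i}\le\min\{\sigma_i,1\}$. As $\sigma_1\ge1/(42Sn)$, we conclude that $m\le CS$.

Choosing the indices greedily, we see that the pieces of width $2^s$ active on the ray have at most $5W\cdot CS$ different indices. Therefore this width contributes at most $CS^2$. It remains to sum over $s$. ∎

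**Lemma 2.** *For $q=2$, the functional $F$ is piecewise quadratic and belongs to $C^{2,1}_{0,CS^3}$.*

*Proof.* For a nonempty set $I$ of pieces put
$$\Sigma_I=\sum_{\alpha\in I}\frac1{w_\alpha},\qquad\bar a_I=\frac1{\Sigma_I}\sum_{\alpha\in I}\frac{a_\alpha}{w_\alpha},\qquad H_I=\sum_{\alpha\in I}\frac{(a_\alpha-\bar a_I)^{\otimes2}}{w_\alpha}.$$
Let $I(x)$ be the set of active pieces, and put $H(x)=H_{I(x)}$. On the set where $I(x)=I$, equation (6) shows that $t$ is affine with linear part $\bar a_I$. On that set $F$ is quadratic, and $\nabla F$ is affine with linear part $H_I$.

By concavity of $z_\alpha$, each piece is active on a single interval of a given line. So $I(x)$ is a step map on the line, and (3) holds. For $\beta\notin I$,
$$H_{I\cup\{\beta\}}-H_I=\frac{(a_\beta-\bar a_I)^{\otimes2}}{w_\beta+1/\Sigma_I},$$
which has norm at most $9/w_\beta$. Passing through $I\cup J$ gives
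$$\|H_I-H_J\|\le9\sum_{\alpha\in I\triangle J}\frac1{w_\alpha}.$$
Each piece enters and leaves at most once, so Lemma 1 completes the proof. ∎

For higher orders, $F$ is no longer piecewise polynomial. We convert the continuous variation of $D^pF$ into jumps by adding small, rapid oscillations. This device is borrowed from Nash [15] and Alberti [16]. The issue here is to keep the total size of the jumps polylogarithmic in $n$ on every line.

**Lemma 3.** *Let $p\ge3$, $q=S+2p+3$ and $L'>0$. For every sufficiently small $\eta>0$ there are a functional $G\in C^{p-1}(\mathbb R^n)$ and a field $H$ such that:*

- *$|G-F|\le1$ and $\nabla^2G\succeq-\eta I$;*
- *$G$ and $H$ satisfy (3) and condition (i), with constants $L'$ and $CS^{p^2}$;*
- *on $O_k$, both are unchanged if the pieces of index greater than $k$ are deleted from the construction.*

*Proof.* **Step 1: derivatives of $F$.** Write $\phi_\alpha^{(j)}$ for $\phi_\alpha^{(j)}(z_\alpha(x))$. Put $r_\alpha=(z_\alpha)_+/w_\alpha\in[0,1]$ and $\Sigma=\sum_\alpha\phi_\alpha''$. By (6), $\Sigma\ge1/n$. The implicit function theorem gives $t\in C^{q-2}$ and $\nabla t=\Sigma^{-1}\sum_\alpha\phi_\alpha''a_\alpha$. Hence $\|\nabla z_\alpha\|\le3$.

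For $3\le j\le p+1$ we have
$$0\le\phi_\alpha^{(j)}\le q^pw_\alpha^{-2},\qquad\sum_\alpha\phi_\alpha^{(j)}\le Cq^p\,\Sigma. \tag{10}$$
The first bound is immediate. For the second, a term with $r_\alpha\ge1/32$ is at most $(32q)^{p-1}\phi_\alpha''$. Any other term is at most $q^p32^{-S}=q^pn^{-5}$, and there are fewer than $n^4$ terms.

For a fixed vector $h$ put $M_{j,i}=\sum_\alpha\phi_\alpha^{(j)}\langle\nabla z_\alpha,h\rangle^i$. Differentiating (6) twice gives $M_{2,1}=0$ and $D^2t[h]^2=M_{3,2}/\Sigma$. Therefore
$$\partial_hM_{j,i}=M_{j+1,i+1}-i\,M_{j,i-1}M_{3,2}/\Sigma,\qquad\partial_h\Sigma=M_{3,1}.$$
We get $D^2F[h]^2=M_{2,2}$ and $D^3F[h]^3=M_{3,3}$. By induction, $D^{p+1}F[h]^{p+1}$ is a linear combination, depending only on $p$, of products
$$\Sigma^{1-b}M_{j_1,i_1}\cdots M_{j_b,i_b},\qquad 1\le b\le p-1,\quad3\le j_l\le p+1,\quad\textstyle\sum_li_l=p+1.$$

Expand these products and apply the polarization identity
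$$\xi_1\cdots\xi_{p+1}=\frac1{2^{p+1}(p+1)!}\sum_{\varepsilon_i=\pm1}\varepsilon_1\cdots\varepsilon_{p+1}\Big(\sum_i\varepsilon_i\xi_i\Big)^{p+1}.$$
This gives a finite decomposition
$$D^{p+1}F=\sum_\nu c_\nu\,(\nabla g_\nu)^{\otimes(p+1)}. \tag{11}$$
Each term belongs to a tuple $(\alpha_1,\dots,\alpha_b)$, and there are at most $C$ terms per tuple. The function $c_\nu$ is $\Sigma^{1-b}\prod_l\phi_{\alpha_l}^{(j_l)}$ times a constant of modulus at most $C$. The function $g_\nu$ is a signed sum of $p+1$ functions taken from $z_{\alpha_1},\dots,z_{\alpha_b}$. In particular, $\|\nabla g_\nu\|\le C$.

Let a dot denote differentiation along a line at unit speed. We have $|\dot g_\nu|\le C\sum_l|\dot z_{\alpha_l}|$. Summing over the other $b-1$ entries of the tuple by (10) gives
$$\sum_\nu|c_\nu||\dot g_\nu|\le Cq^{p(p-1)}\sum_{\alpha\text{ active}}\frac{|\dot z_\alpha|}{w_\alpha^2}.$$
Since $z_\alpha$ is concave and at most $w_\alpha$, its positive part has variation at most $2w_\alpha$ on the line. Lemma 1 now yields
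$$\int\sum_\nu|c_\nu||\dot g_\nu|\,d\tau\le CS^{p(p-1)+3}\le CS^{p^2}. \tag{12}$$

**Step 2: creating the jumps.** Let $B\in C^{p-1}(\mathbb R)$ be the periodic Bernoulli function of degree $p+1$, normalized so that its right derivative of order $p$ is $B^{(p)}(\xi)=\frac12+\lfloor\xi\rfloor-\xi$. Put
$$G=F+\eta^{p+1}\sum_\nu c_\nu B(g_\nu/\eta).$$
Below, $O(\cdot)$ may depend on $n$ and $p$, but not on $\eta$, the point or the line.

Since $r_\alpha\le1$ and $\Sigma\ge1/n$, the functions $c_\nu$ are bounded. So are the derivatives of $c_\nu$ and $g_\nu$ of orders $1,\dots,p+1$. Thus $G-F=O(\eta^{p+1})$ and $\nabla^2G-\nabla^2F=O(\eta^2)$, which proves the first assertion.

Define $H$ by differentiating $G$ formally $p$ times:
$$H=D^pF+\eta\sum_\nu c_\nu B^{(p)}(g_\nu/\eta)(\nabla g_\nu)^{\otimes p}+\mathcal R .$$
Each term of $\mathcal R$ is a bounded Lipschitz field times $\eta^{p+1-j}B^{(j)}(g_\nu/\eta)$, with $j\le p-1$. So $\mathcal R$ is $O(\eta)$-Lipschitz.

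The functions $g_\nu$ and $|c_\nu|$ are semialgebraic. By (S), every line splits into $O(1)$ intervals on which all of them are monotone. In particular, the integer parts $\lfloor g_\nu/\eta\rfloor$ are step maps on every segment. Where they are all constant, the formal differentiation along the segment is valid, so (3) holds. There we also have
$$\frac d{d\tau}\,\eta B^{(p)}(g_\nu/\eta)=-\dot g_\nu .$$
By (11), the terms arising in this way cancel the derivative of $D^pF$. Hence $\dot H=O(\eta)$ between the jumps.

When $\lfloor g_\nu/\eta\rfloor$ changes by one, the corresponding term of $H$ jumps by at most $C\eta|c_\nu|$. On an interval of monotonicity, $g_\nu$ changes by exactly $\eta$ between consecutive jumps. As $|c_\nu|$ is monotone there, comparison of the sum with the integral gives
$$\sum_{\text{jumps}}\eta|c_\nu|\le\int|c_\nu||\dot g_\nu|\,d\tau+\eta\sup|c_\nu| .$$
By (12), the total size of all jumps is at most $CS^{p^2}+O(\eta)$. This proves the second assertion.

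The third assertion holds because $c_\nu$ vanishes on $O_k$ whenever its tuple contains a piece of index greater than $k$. ∎

**Theorem 2.** *Let $p\ge2$ and $N\ge2$, and assume $L>0$ if $p\ge3$. Put $\gamma=3$ for $p=2$ and $\gamma=p^2$ for $p\ge3$.*

*(a) For every deterministic method in dimension $d\ge16(N+1)$, there is $f\in C^{p,1}_{L,\delta}$ with a minimizer of norm at most $R$ such that*
$$f(x^{N+1})-f^*\ge\frac{c\,\delta R^p}{N^{(3p-2)/2}\ln^\gamma N}. \tag{13}$$

*(b) Let $\Gamma\ge1$ and $d\ge C\Gamma^2N^3\ln N$. For every randomized method whose points $x^1,\dots,x^{N+1}$ have norm at most $\Gamma R$, there is such an $f$ for which (13) holds with probability at least $3/4$.*

*For $p=2$ the functional $f$ is piecewise quadratic. Both statements remain true if the oracle also returns the germ of $f$ at the query point.*

*Proof.* Let $n$ be the least power of two with $n\ge4(N+1)$. For $p=2$ take $G=F$ from Lemma 2 and $\eta=0$. For $p\ge3$ take $G$ from Lemma 3, with $64n^3\eta\le1$. For a $d\times n$ matrix $U$ with orthonormal columns $u_1,\dots,u_n$, put
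$$f_U(x)=G(U^\top x)+\eta\|x\|^2 .$$
This functional is convex. It belongs to $C^{p,1}_{L',J}$ with $J=CS^\gamma$, where $L'=0$ for $p=2$.

By (8), $f_U$ has a minimizer in the range of $U$, and $f_U^*\le-4n+2$. At this minimizer $F(U^\top x)\le0$, so its norm is at most $R_0=13n^{3/2}$. Again by (8),
$$|\langle u_{N+1},x\rangle|<1\quad\Longrightarrow\quad f_U(x)-f_U^*\ge(-n-3)+(4n-2)\ge2n. \tag{14}$$

The required functional is
$$f(x)=\frac{\delta R^p}{JR_0^p}\,f_U(R_0x/R).$$
It lies in $C^{p,1}_{L,\delta}$ if $L'$ is small enough, and the gap in (14) becomes (13). It remains to choose $U$ so that (14) applies to the output. We work in the unscaled variables and use the standard rotation arguments of [2, 14].

Let $f_U^k$ be built from the pieces of index at most $k$. It depends only on $u_1,\dots,u_k$. Near any $x$ with $U^\top x\in O_k$, it coincides with $f_U$, and so do the fields $H$. Consider the auxiliary run in which call number $k$ is answered by $f_U^k$. In this run, $x^k$ depends only on $u_1,\dots,u_{k-1}$ and on the randomness of the method. Suppose that
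$$|\langle u_j,x^k\rangle|<1\qquad\text{for all }k\le N+1\text{ and }j\ge k. \tag{15}$$
Then, by induction, the auxiliary run is the true run, and (14) applies to $x^{N+1}$.

In case (a), choose each $u_k$ orthogonal to the preceding columns and to all $x^i$ with $i\le\min\{k,N+1\}$. This is possible because $d\ge2n$. All the inner products in (15) then vanish.

In case (b), take $U$ uniformly at random. Given $u_1,\dots,u_{k-1}$, each $u_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. By the spherical cap bound, (15) fails with probability at most
$$2n^2\exp\Big(-\frac{d-n}{2\Gamma^2R_0^2}\Big)\le\frac14 .$$
Averaging over $U$ gives a fixed matrix with the required property. ∎

## 4. An example without logarithmic losses: derivatives of even order with bounded variation

On the class $V^p_{L,\delta}$ with even $p$, the logarithm can be removed. We start from the polynomial chain of [4], whose derivative of order $p$ is constant, and hide its terms behind nested logarithmic cutoffs. Their joint variation along a line is bounded by a telescoping sum of logarithms of determinants.

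**Theorem 3.** *Let $p\ge2$ be even and $N\ge1$. For every deterministic method in dimension $16N$, there is $f\in V^p_{0,\delta}\cap C^{p+1}$ with a minimizer of norm at most $R$ such that*
$$f(x^{N+1})-f^*\ge\frac{c\,\delta R^p}{N^{(3p-2)/2}} .$$
*This remains true if the oracle returns the germ of $f$.*

*Proof.* Let $n=8N$, and let $u_1,\dots,u_n\in\mathbb R^{2n}$ be orthonormal. Put
$$\xi_j=\langle u_j,x\rangle,\qquad\xi_{n+1}=0,\qquad y_j=\xi_j-\xi_{j+1},\qquad\rho=(1+\|x\|^2)^{1/2}.$$
For a large parameter $T$, set
$$\epsilon=e^{-T},\qquad\zeta_i=\frac{\xi_i}{\epsilon\rho},\qquad Z_j=\Big(1+\sum_{i\ge j}(|\zeta_i|-1)_+^{2p}\Big)^{1/(2p)} .$$
Fix a smooth function $\chi$ with $0\le\chi'\le3$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. Put $\chi_j=\chi(T^{-1}\ln Z_j)$ and
$$\Phi(x)=\sum_{j=1}^n\Big(\chi_j\frac{y_j^p}p-y_j\Big)+T^{-1/2}\rho^p .$$
Then $\Phi\in C^{p+1}$, and we take $H=D^p\Phi$. Different choices of the $u_j$ give rotations of the same functional. Below, $O(\cdot)$ may depend on $n$ and $p$, but not on $T$, the point or the line.

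**Step 1: convexity.** Put $\omega_j=\epsilon\rho Z_j$. For $i\ge j$ we have $|\zeta_i|\le2Z_j$, and $\epsilon Z_j=O(1)$. Hence
$$|y_j|\le4\omega_j=O(\rho).$$
For $1\le m\le p$ we have $D^m\zeta_i=O(\epsilon^{-1}\rho^{-m})=O(Z_j\omega_j^{-m})$. The chain rule gives $D^m(Z_j^{2p})=O(Z_j^{2p}\omega_j^{-m})$, and then $D^m\ln Z_j=O(\omega_j^{-m})$. Consequently,
$$D^m(\chi_jy_j^p)=\chi_jD^m(y_j^p)+\sum_{l=1}^mT^{-l}\chi^{(l)}(T^{-1}\ln Z_j)\,E_{j,l,m}, \tag{16}$$
where $E_{j,l,m}$ is continuous, semialgebraic in $(x,\epsilon)$, and of size $O(\omega_j^{p-m})$.

For $m=2$, the first term of (16) is positive semidefinite and the sum is $O(\rho^{p-2}/T)$. Since $\nabla^2(\rho^p)\succeq p\rho^{p-2}I$, the functional $\Phi$ is convex for large $T$.

**Step 2: variation on a line.** For $m=p$, apply (S) to $Z_j$ and to the entries of $E_{j,l,p}$. It shows that the sum in (16) has variation $O(1/T)$. The form $D^p(\rho^p)$ is constant because $p$ is even. Also, for any numbers $b_j$,
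$$\Big\|\sum_jb_j(\nabla y_j)^{\otimes p}\Big\|\le2^p\max_j|b_j| .$$
Therefore
$$\operatorname{Var}H\le\frac{3\cdot2^p(p-1)!}{T}\int\max_j\Big|\frac d{d\tau}\ln Z_j\Big|\,d\tau+O(1/T). \tag{17}$$

Put $Q_j=\epsilon^2\rho^2+\sum_{i\ge j}\xi_i^2$ for $1\le j\le n+1$. The ratio $Z_j^2Q_{n+1}/Q_j$ is semialgebraic and lies between positive constants independent of $T$. By (S), its logarithm has variation $O(1)$. So the integral in (17) is at most
$$\frac12\sum_{j=1}^n\operatorname{Var}\ln\frac{Q_j}{Q_{j+1}}+O(1).$$

On the line, $Q_j$ is a quadratic form in $(1,\tau)$. Its $2\times2$ matrix $A_j$ satisfies
$$0\prec A_{n+1}\preceq\dots\preceq A_1\preceq(1+\epsilon^{-2})A_{n+1}.$$
The ratio $Q_j/Q_{j+1}$ lies between the eigenvalues $1\le\lambda_-\le\lambda_+$ of $A_{j+1}^{-1}A_j$. Unless it is constant, it takes each value at most twice. Hence
$$\operatorname{Var}\ln\frac{Q_j}{Q_{j+1}}\le2\ln\frac{\lambda_+}{\lambda_-}\le2\ln\frac{\det A_j}{\det A_{j+1}} .$$
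The sum over $j$ telescopes and is at most $4\ln(1+\epsilon^{-2})\le8T+3$. For large $T$, (17) now gives
$$\operatorname{Var}H\le J:=13\cdot2^p(p-1)!,$$
a bound independent of $n$.

**Step 3: the minimum.** If $\chi_j\ne1$, then $Z_j\le\epsilon^{-1/2}$, so $|y_j|\le4\sqrt\epsilon\,\rho$. For large $T$, half of the regularizer absorbs all such terms:
$$\Phi(x)\ge\sum_{j:\,\chi_j=1}\Big(\frac{y_j^p}p-y_j\Big)+\tfrac12T^{-1/2}\rho^p. \tag{18}$$
Thus the minimum is attained. By convexity and reflection symmetry, it is attained at a point $x_*$ in the span of the $u_j$. The point of this span with all $y_j=1$ shows that $\Phi(x_*)\le-n/2+1$ for large $T$.

Since $y^p/p-y\ge y^2/4-3/2$, inequality (18) gives $\sum_jy_j^2\le6n+16n\epsilon\rho^2$ at $x_*$. We also have $\|x_*\|^2\le n^2\sum_jy_j^2$. Hence $\|x_*\|\le R_0:=3n^{3/2}$ for large $T$.

**Step 4: the oracle.** Suppose that $\xi_j=0$ for all $j\ge k$ at some point. Near this point $\chi_j=0$ for $j\ge k$, and no $Z_j$ depends on $u_k,\dots,u_n$. Moreover, $\sum_jy_j=\xi_1$. So the germ of $\Phi$ is determined by $u_1,\dots,u_k$.

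Choose the vectors $u_j$ as in case (a) of Theorem 2. The output then has $y_j=0$ for $j>N$, and (18) gives $\Phi(x^{N+1})\ge-N$. Its error is therefore at least $2N$. Rescaling as in Theorem 2, with the present $J$ and $R_0$, completes the proof. ∎

Finally, we recall the lower bound of Arjevani, Shamir and Shiff [3]. For every deterministic method of order $p$, in sufficiently high dimension, there is a convex $f$ with $L$-Lipschitz $D^pf$ and $\|x_*\|\le R$ whose error after $N$ calls is at least $cLR^{p+1}N^{-(3p+1)/2}$. This functional belongs to both of our classes. Combining it with Theorems 1–3 gives the following.

**Corollary 1.** *Let $N\ge2$. Let $\mathcal E_N(\mathcal F)$ be the best error that deterministic methods can guarantee after $N$ calls, uniformly in the dimension, for $f\in\mathcal F$ with $\|x_*\|\le R$. If $p=2$, or if $p\ge3$ and $L>0$, then*
$$c\left(\frac{\delta R^p}{N^{(3p-2)/2}\ln^\gamma N}+\frac{LR^{p+1}}{N^{(3p+1)/2}}\right)\le\mathcal E_N(C^{p,1}_{L,\delta})\le Ce(N).$$
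*For even $p$ and every $L\ge0$,*
$$c\,e(N)\le\mathcal E_N(V^p_{L,\delta})\le Ce(N).$$

Two conclusions follow. First, in these cases the interpolation inequality (4) already determines the optimal exponents, although it discards the summability of the jumps. Second, take $p=2$ and $L=0$. By Remark 1, a method that computes one Hessian is within a factor $O(\ln^3N)$, in worst-case error over all dimensions, of every deterministic method that computes the exact Hessian at each step. We have not determined whether some logarithmic gain is actually attainable on $C^{p,1}_{L,\delta}$.

## References

1. F. S. Stonyakin. Some analogue of quadratic interpolation for a special class of non-smooth functionals and one application to adaptive mirror descent for constrained optimization problems. arXiv:1812.04517, 2018.
2. A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
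3. Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178 (2019), 327–360.
4. Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* 186 (2021).
5. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31 (2015).
6. N. Agarwal, E. Hazan. Lower bounds for higher-order convex optimization. COLT, 2018.
7. A. Garg, R. Kothari, P. Netrapalli, S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. NeurIPS, 2021.
8. G. N. Grapiglia, Yu. Nesterov. Tensor methods for minimizing convex functions with Hölder continuous higher-order derivatives. *SIAM J. Optim.* 30 (2020).
9. A. Agafonov et al. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. ICLR, 2024.
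10. A. Agafonov et al. Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness. arXiv:2609.32977, 2026.
11. J. Diakonikolas, C. Guzmán. Optimization on a finer scale: bounded local subgradient variation perspective. arXiv:2403.16317, 2024.
12. R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23 (2013).
13. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.
14. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
15. J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60 (1954).
16. G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.* 100 (1991).
17. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
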